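\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\cbias}{C_{\mathrm{bias}}}
\newcommand{\cgrad}{C_{\mathrm{grad}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator*{\avg}{avg}

\title{The Sharp Rank Exponent for the Expected Complexity\\ of Maxout Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with random parameters often has far fewer activation regions than its architecture permits. For maxout networks with $d$ inputs and $N$ units of rank $K$, Tseran and Mont\'ufar bounded the expected number of regions in a cube by $O(N^dK^{3d})$, assuming bounded gradients and bounded conditional densities of the biases. We determine the true exponent of the rank under the same assumptions. For a fixed architecture with $L$ hidden layers of width at least $2d$, the largest possible expectation is $K^{d\rho_L}$ up to logarithmic factors, where $\rho_{-1}=\rho_0=0$ and $\rho_l=(1+\rho_{l-1}+\rho_{l-2})/3$. The numbers $\rho_L=\frac13,\frac49,\frac{16}{27},\dots$ increase to $1$. We also prove a bound of order $(KN)^d$ that is uniform in the depth, and show that it is attained at logarithmic depth. Both results cover regions of every dimension.
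\end{abstract}

\section{Introduction}

We study how the complexity of a random maxout network depends on the rank of its units. A unit of rank $K$ returns the largest of $K$ affine functions of its inputs \citep{goodfellow}. Recording which of them is largest in each unit cuts the input space into activation regions. We ask how large the expected number of regions in a cube can be when the gradients and the conditional densities of the biases are bounded. We find that each input dimension contributes a sublinear power of $K$, and we identify this power for every depth.

\paragraph{Maximum number of regions}
Deep networks can have exponentially many regions, because successive layers can fold the input space \citep{montufar14,telgarsky}. For maxout networks with $d$ inputs and sufficiently wide layers of sizes $n_1,\dots,n_L$, the maximum has order $\prod_l(n_lK)^d$ \citep{mrz}. The exponent of the rank is then $dL$.

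\paragraph{Expected number of regions}
\citet{hra,hrb} bounded the expected number of regions of ReLU networks by a polynomial in the number $N$ of units. \citet[Theorem~9]{tm21} proved a maxout counterpart, of order $N^dK^{3d-r}$ for regions of co-dimension $r$. This is the theorem that we improve. Its gradient constant was later estimated more closely for Gaussian weights \citep[Theorem~G.1]{tm23}. \citet{goujon} bounded the expected density of regions along one-dimensional paths in terms of depth, width and activation complexity. For wide Gaussian ReLU networks, \citet{ozkan} found the leading term of the expected size of the non-linear locus. To our knowledge, the optimal exponent of $K$ under the assumptions of \citet{tm21} was not known.

\paragraph{Related notions}
The regions of a single unit correspond to the upper vertices of a polytope, which links the problem to random polytopes and random tropical polynomials \citep{baccelli}. Our exponent $\frac13$ for one input and one layer is the one found by \citet{renyi} for convex hulls of random points in a disc. Perturbations of bounded density are standard in smoothed analysis, and our way of conditioning on all but a few biases is modeled on the isolation arguments used there \citep{beier}. The geometric part of the proof builds on the approximation of convex sets by \citet{dudley}.

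\paragraph{Contributions}
\begin{itemize}
\item At depth $L$, the expected number of regions of any dimension is at most $K^{d\rho_L}$ up to logarithmic factors, with an explicit $\rho_L<1$. The exponent is optimal for every architecture of width at least $2d$ (Theorem~\ref{th:main}).
\item For all depths at once, the bound of \citet{tm21} can be divided by $K^{2d-r}$ (Theorem~\ref{th:uniform}). The new bound is attained, up to an absolute constant raised to the power $d$ (Theorem~\ref{th:uniformlower}).
\item The second bound extends to unbounded weights. For Gaussian parameters at the usual scale, the expectation is $O((\log K)^d)$ at any fixed depth (Proposition~\ref{prop:gauss}).
\end{itemize}

\section{Activation regions of maxout networks}

The networks in this paper are fully connected, with $d=n_0$ inputs and $L$ hidden layers of widths $n_1,\dots,n_L$. They have $N=n_1+\dots+n_L$ units, each of rank $K\ge2$. Unit $z$ computes $f_z=\max_{k\in[K]}\zeta_{z,k}$. Its \emph{features} are $\zeta_{z,k}=\langle w_{z,k},y\rangle+b_{z,k}$, where $y$ is the output of the preceding layer. We view $f_z$ and $\zeta_{z,k}$ as functions of the network input $x\in\R^d$. The terminology follows \citet{tm21}.

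\begin{definition}[Activation regions]
The \emph{pattern} at $x$ is $J(x)=(J_z(x))_z$, where $J_z(x)=\{k:\zeta_{z,k}(x)=f_z(x)\}$. An \emph{activation region} is a non-empty set of the form $\{x:J(x)=J\}$. The pattern and the region are \emph{$r$-partial} if $\sum_z(|J_z|-1)=r$. We write $R_r(C)$ for the number of $r$-partial regions that meet a closed cube $C$.
\end{definition}

For almost all parameters, the $0$-partial regions are the linear regions of the function obtained by appending a linear output layer \citep[Lemma~5]{tm21}.

\begin{definition}[Admissible distributions]\label{def:adm}
A distribution of the parameters is \emph{admissible} with constants $\cgrad,\cbias>0$ if:
\begin{enumerate}
\item the weights have a joint density;
\item any set of biases has a density conditionally on the remaining parameters;
\item $\E\|\nabla\zeta_{z,k}(x)\|^t\le\cgrad^t$ for all features, all $x\in\R^d$ and all $t\in\mathbb N$;
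\item the conditional density of any $t$ biases is bounded by $\cbias^t$.
\end{enumerate}
For a cube $C$ of side length $\delta$ we put $\lambda=\cgrad\cbias\delta$.
\end{definition}

These are exactly the assumptions of \citet[Theorem~9]{tm21}. For $N\ge d$ and $\lambda>\frac12$, that theorem gives
\begin{equation}\label{eq:old}
\E R_r(C)\le\frac{(32\lambda KN)^d}{(2K)^r\,d!}\binom{dK}{2d}.
\end{equation}

\section{Expected number of regions at fixed depth}

Define
\[
\rho_{-1}=\rho_0=0,\qquad \rho_l=\frac{1+\rho_{l-1}+\rho_{l-2}}3\quad(l\ge1).
\]
By induction, $0<\rho_l-\rho_{l-1}\le\frac13$ for $l\ge1$. Solving the recursion gives $1-\rho_l=\Theta\big((\frac{1+\sqrt{13}}6)^l\big)$. The following is our main result.

\begin{theorem}[Sharp exponent of the rank]\label{th:main}
Fix $d,n_1,\dots,n_L$, the constants $\cgrad,\cbias$, a cube $C$, and $r\in\{0,\dots,d\}$. There are $c_1,c_2>0$, depending only on these data, with the following properties.
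\begin{enumerate}
\item For every $K\ge2$ and every admissible distribution,
\[
\E R_r(C)\le c_1\,K^{d\rho_L}(\log K)^{dL}.
\]
\item If $n_1,\dots,n_L\ge2d$, then for every sufficiently large $K$ there is an admissible distribution with
\[
\E R_r(C)\ge c_2\,(K/\log K)^{d\rho_L}.
\]
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. Table~\ref{tb} compares the exponents.

\begin{table}[ht]
\centering
\caption{Exponent of $K$, divided by $d$, for full-dimensional regions.}\label{tb}
\smallskip
\begin{tabular}{lccccc}
\toprule
Depth $L$ & 1 & 2 & 3 & 4 & $\to\infty$\\
\midrule
Maximum \citep{mrz} & 1 & 2 & 3 & 4 & $\infty$\\
Expectation, bound \eqref{eq:old} & 3 & 3 & 3 & 3 & 3\\
Expectation, Theorem~\ref{th:main} (sharp) & $1/3$ & $4/9$ & $16/27$ & $55/81$ & 1\\
\bottomrule
\end{tabular}
\end{table}

We explain informally where the recursion comes from. Suppose layer $l$ multiplies the number of regions along each direction by $m_l$. A unit that spends $K/m_l$ features on each of $m_l$ affine pieces can position these pieces with accuracy $m_l/K$. If its input has amplitude $A$, the pieces differ in height by about $A/m_l^2$, so $m_l^3\approx KA$. Folding into $m_{l-1}$ pieces divides slopes by $m_{l-1}$. The gradient assumption forbids the next layer from undoing this loss with large weights, but the layer after that can undo it. The amplitude is therefore $A\approx1/(m_{l-1}\cdot m_1\cdots m_{l-1})$, and
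\begin{equation}\label{eq:rec}
m_l^3\,m_{l-1}\,(m_1\cdots m_{l-1})=K.
\end{equation}
With $m_0=1$, the solution is $m_l=K^{\rho_l-\rho_{l-1}}$.

\section{Expected number of regions at arbitrary depth}

The constants in Theorem~\ref{th:main} depend on the architecture. The next bound is explicit and depends on the hidden layers only through $N$.

\begin{theorem}[Upper bound uniform in the depth]\label{th:uniform}
For every admissible distribution, every cube $C$ and every $r\in\{0,\dots,d\}$,
\[
\E R_r(C)\le2^{d-r}\binom dr\sum_{t=r}^d\binom{d-r}{t-r}\binom{N(K-1)}t(2\lambda)^t.
\]
In particular, if $2\lambda N(K-1)\ge d$, then
\begin{equation}\label{eq:new}
\E R_r(C)\le4^{d-r}\binom dr\frac{(2\lambda N(K-1))^d}{d!}\le\binom dr\Big(\frac{8e\lambda KN}d\Big)^d.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. The condition for \eqref{eq:new} holds whenever $N\ge d$ and $\lambda\ge\frac12$. Since $\binom{dK}{2d}\ge\binom K2^d$ and $\binom dr2^r4^{d-r}\le6^d$, the first bound in \eqref{eq:new} is smaller than \eqref{eq:old} by a factor of at least $(4/3)^dK^{2d-r}$, for every $K\ge2$.

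\begin{theorem}[The uniform bound is attained]\label{th:uniformlower}
Let $\cgrad,\cbias,C,K,N$ satisfy $\lambda K\ge60$ and $N\ge2d\log_2(\lambda K)$. There are a network with $N$ units and at most $\log_2(\lambda K)$ hidden layers, and an admissible distribution, such that for all $r\in\{0,\dots,d\}$,
\[
\E R_r(C)\ge\frac12\binom dr\Big(\frac{\lambda KN}{960\,d}\Big)^d.
\]
\end{theorem}

The construction is given in Appendix~\ref{app:lower}.

Condition~3 involves all moments, so it forces the gradients to be bounded and excludes Gaussian weights. The proof of Theorem~\ref{th:uniform} can do without this. For a set $S$ of features that contains no entire unit, let $\zeta^{-S}_{z,k}$ denote the features of the network in which $S$ is left out of the maxima.

\begin{proposition}[Unbounded weights]\label{prop:gauss}
\leavevmode
\begin{enumerate}
\item Replace condition~3 by $\sup_x\E\|\nabla\zeta^{-S}_{z,k}(x)\|^d\le\cgrad^d$ for all such $S$ with $|S|\le d$ and all $(z,k)\in S$. Then Theorem~\ref{th:uniform} holds with $NK$ in place of $N(K-1)$.
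\item Fix the widths and the cube. If all parameters are independent centered Gaussians with variances $\Theta(1/\log K)$, then $\E R_r(C)=O((\log K)^d)$.
\end{enumerate}
\end{proposition}

The variances in the second item have the order of the maxout-He initialization of \citet{tm21}. That work obtained logarithmic growth for a single Gaussian layer, with the bound $O((\log K)^{d^2/2})$. The proposition is proved in Appendix~\ref{app:uniform}.

\section{Discussion}

Under the assumptions of \citet{tm21}, the exponent of the rank is $d\rho_L$ at depth $L$, and $d$ when the depth is unrestricted. Thus depth does raise the largest possible expected complexity, although the gain from each further layer decays geometrically.

\paragraph{Limitations}
The two bounds in Theorem~\ref{th:main} differ by a power of $\log K$, and the lower bound needs width $2d$. The distributions that attain it have dependent biases and large weights. They show what the assumptions allow and are not meant as initialization procedures.

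\paragraph{Future work}
We do not know the optimal exponent at fixed depth when the biases are required to be independent. The joint dependence on the rank and the individual widths is also open.

\appendix
\section*{Appendix}
\begin{itemize}
\item Appendix~\ref{app:basic}: Basic properties of activation regions.
\item Appendix~\ref{app:cover}: A covering lemma for a single layer.
\item Appendix~\ref{app:upper}: Proofs related to the upper bound at fixed depth.
\item Appendix~\ref{app:uniform}: Proofs related to the upper bound at arbitrary depth.
\item Appendix~\ref{app:lower}: Proofs related to the lower bounds.
\end{itemize}

\section{Basic properties of activation regions}\label{app:basic}

A \emph{selection} $\kk=(k_z)_z$ picks one feature in each unit. Replacing every maximum by the selected feature gives an affine network, with features $\zeta^\kk_{z,j}$. Put
\[
g^\kk_{z,j}=\zeta^\kk_{z,k_z}-\zeta^\kk_{z,j}\qquad(j\ne k_z).
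\]
By induction on the layers, $\kk$ is contained in $J(x)$ if and only if all $g^\kk_{z,j}(x)\ge0$, and in that case $\zeta^\kk_{z,j}(x)=\zeta_{z,j}(x)$. Hence, if $\kk$ is contained in $J$, the region of $J$ is given by
\begin{equation}\label{eq:region}
g^\kk_{z,j}=0\quad(j\in J_z\setminus\{k_z\}),\qquad g^\kk_{z,j}>0\quad(j\notin J_z).
\end{equation}

\begin{lemma}[Generic biases]\label{lem:generic}
Fix any weights. For almost all biases the following holds for every selection $\kk$ and every face $F$ of $C$, including $C$ itself. If some of the functions $g^\kk_{z,j}$ have a common zero in $\aff F$, then their restrictions to $\aff F$ have linearly independent gradients.
\end{lemma}

\begin{proof}
The gradients depend only on the weights. For $j\ne k_z$, the bias $b_{z,j}$ occurs only in $g^\kk_{z,j}$, as an additive term. If the gradients are dependent, a common zero therefore imposes a non-trivial affine equation on these biases.
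\end{proof}

We call such parameters \emph{generic}. For them, \eqref{eq:region} has three consequences.
\begin{itemize}
\item[(G1)] An $r$-partial region is a relatively open polyhedron of co-dimension $r$, and its relative boundary points have strictly larger patterns. In particular, $|J_z(x)|\le d+1$.
\item[(G2)] Every selection contained in some $J(x)$ is the pattern of an open region. Indeed, by independence we can move $x$ so that all vanishing $g^\kk_{z,j}$ become positive.
\item[(G3)] A region that meets the interior of $C$ still does so after any sufficiently small change of the parameters.
\end{itemize}

We also use three facts about Definition~\ref{def:adm}. First, letting $t\to\infty$ in condition~3 and applying Fubini's theorem shows that almost surely all features, and hence all $f_z$, are $\cgrad$-Lipschitz.

Second, the density of one bias given only some of the other parameters is an average of its full conditional densities, so it obeys the same bound. By the chain rule, it suffices to check condition~4 for $t=1$.

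Third, we may multiply the first-layer weights and all biases by a positive number, and we may apply a similarity to the input. These operations preserve admissibility and $\lambda$, and they let us give $\cgrad,\cbias,\delta$ any values with product $\lambda$.

\section{A covering lemma for a single layer}\label{app:cover}

In this section a \emph{layer} is a finite collection of maxout units, of arbitrary ranks, whose features are affine functions on $\R^d$. It is \emph{simple} if at each $x$ the vectors $\nabla\zeta_{z,j}-\nabla\zeta_{z,k_z}$, with $k_z=\min J_z(x)$ and $j\in J_z(x)\setminus\{k_z\}$, are linearly independent. Simple layers satisfy (G1).

A \emph{divergence} on a finite set $E\subset\R^d$ is a function $D\colon E\times E\to[0,\infty)$ of the form
\[
D(x,x')=\ell_x(x)-\ell_{x'}(x),
\]
where the $\ell_x$, $x\in E$, are affine functions. This is the Bregman divergence of the convex function $\max_x\ell_x$. Non-negative combinations of divergences are divergences, and $\|x-x'\|^2$ is one.

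\begin{lemma}[Covering lemma]\label{lem:cover}
Consider a simple layer with at most $M$ features in total, where $M\ge1$, and a divergence $D\le\Gamma$ on a finite set $E$. Then $E$ can be partitioned into $O_d(M^d)$ classes, each of which lies in one activation region and satisfies $D\le\Gamma/M^2$.
\end{lemma}

Each of the two requirements on its own is known to cost $O_d(M^d)$ classes; compare \citet{mrz} and \citet{dudley}. The lemma says that both can be met at this cost. The proof uses the parametrization of \citet{minty}, after a smoothing by the log-Laplace transform as in \citet{bubeck}.

\begin{proof}
\emph{Normalization.} Scale so that $\Gamma=1$, translate so that $0\in E$, and subtract $\ell_0$ from all $\ell_x$. Then $|\ell_x(y)|\le1$ for $x,y\in E$, so $p_x=\nabla\ell_x$ satisfies $|\langle p_x,y\rangle|\le2$. Add short vectors to $E$ to obtain a spanning set with the same bound. From this set choose a basis whose determinant has maximal absolute value, and use it as the coordinate basis. By Cramer's rule, $E\subset[-1,1]^d$. Also, all $p_x$ lie in $Q=[-2,2]^d$.

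\emph{A metric.} Let $\Lambda(p)=\max_{y\in E}(\langle p,y\rangle-\ell_y(y))$. For $x\in\R^d$, let $\mu_x$ be the probability density on $Q$ proportional to $\exp(M^2(\langle p,x\rangle-\Lambda(p)))$. It is log-concave. For $x\in E$ it is maximal at $p_x$, because $\langle p,x\rangle-\Lambda(p)\le\ell_x(x)$, and $D\ge0$ gives equality at $p=p_x$. Put
\[
T(x)=x+\int p\,\mu_x(p)\,dp,\qquad \dist(x,x')^2=M^2\|x-x'\|^2+\|\mu_x-\mu_{x'}\|_{L^1}^2 .
\]
The function $h=\log(\mu_x/\mu_{x'})$ is affine on $Q$, with gradient $M^2(x-x')$. Pinsker's inequality gives $\|\mu_x-\mu_{x'}\|_{L^1}^2\le\int(\mu_x-\mu_{x'})h$, and so
\begin{equation}\label{eq:mono}
\dist(x,x')^2\le M^2\langle T(x)-T(x'),x-x'\rangle .
\end{equation}
For a region $G$ with direction space $V_G$, let $T_G\colon\aff G\to V_G$ be $T$ followed by orthogonal projection. Since $T$ is the gradient of a smooth strongly convex function, $T_G$ is a homeomorphism. By \eqref{eq:mono} and the Cauchy--Schwarz inequality,
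\begin{equation}\label{eq:lip}
\dist(x,x')\le M\|T_G(x)-T_G(x')\|\qquad(x,x'\in\aff G).
\end{equation}

\emph{Close points have small divergence.} Let $c=2^{-d-4}$, and let $x,x'\in E$ satisfy $\dist(x,x')\le c$. On $W=\{|h|>\frac16\}$ we have $|\mu_x-\mu_{x'}|\ge\mu_x/7$, so $\mu_x(W)\le7c$. If $p$ has density $\mu_x$, then $(p+p_x)/2$ has density at most $2^d\mu_x$, because $\mu_x$ is log-concave and maximal at $p_x$. As $7c(1+2^d)<1$, there is $p\in Q$ such that neither $p$ nor $(p+p_x)/2$ lies in $W$. Since $h$ is affine, $|h(p_x)|\le\frac12$. In the same way $|h(p_{x'})|\le\frac12$. Therefore
\[
D(x,x')+D(x',x)=\langle p_x-p_{x'},x-x'\rangle=\frac{h(p_x)-h(p_{x'})}{M^2}\le\frac1{M^2}.
\]
It remains to partition $E$ into $O_d(M^d)$ classes of $\dist$-diameter at most $c$, each inside one region.

\emph{A volume bound.} We claim that for $0\le k\le d$,
\begin{equation}\label{eq:vol}
\sum_{\dim G=k}\vol_k\big(T_G(G\cap Q)\big)=O_d(M^{d-k}),
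\end{equation}
where $\vol_0$ is the counting measure. Let
\[
Z_G=\{T(x)+n: x\in G\cap Q,\ n\perp V_G,\ \|n\|\le1\}\subset[-5,5]^d .
\]
By Fubini's theorem, $\vol_d(Z_G)$ equals $\vol_k(T_G(G\cap Q))$ times the volume of the unit ball in $\R^{d-k}$. So it suffices to show that each point $y$ lies in $O_d(M^{d-k})$ of these sets.

Suppose $y=T(x)+n\in Z_G$, and let $J$ be the pattern of $G$. We can write $n=\sum_z\sum_{j\in J_z}c_{z,j}\nabla\zeta_{z,j}$ with $\sum_jc_{z,j}=0$ for each $z$. The set $I=\{(z,j):c_{z,j}<0\}$ has at most $\sum_z(|J_z|-1)=d-k$ elements. Let $P_I$ be the set of inputs at which every feature in $I$ attains the maximum of its unit. Then $x\in P_I$, and for every $x'\in P_I$,
\[
\langle y-T(x),x'-x\rangle=\sum_{z,j}c_{z,j}\big(\zeta_{z,j}(x')-f_z(x')\big)\le0 .
\]
At most one $x\in P_I$ has this property: for two such points, add the two inequalities and use \eqref{eq:mono}. Thus $y$ and $I$ determine $x$, and hence $G$. There are $O_d(M^{d-k})$ possible sets $I$, which proves \eqref{eq:vol}.

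\emph{Counting.} In each region, choose a maximal set of points of $E$ with pairwise distances greater than $c/2$. Let $E'$ be the union of these sets. Assigning each point of $E$ to a nearest chosen point of its region gives classes of diameter at most $c$. We have to bound $|E'|$.

Let $\tau=c/(5(d+1))$. Start from a point $x_0=x\in E'$. Given $x_i$, with region $G_i$, let $U_i$ be the preimage under $T_{G_i}$ of the ball of radius $\tau/M$ around $T_{G_i}(x_i)$. This set is connected, and by \eqref{eq:lip} it lies within distance $\tau$ of $x_i$. If $U_i\subset G_i$, we stop. Otherwise $U_i$ contains a relative boundary point $x_{i+1}$ of $G_i$, and we continue from there. By (G1) the dimension drops, so there are at most $d$ moves.

We end with a region $G(x)$ and a set $U(x)\subset G(x)$ within distance $c/5$ of $x$. In particular $U(x)\subset Q$, and the sets $U(x)$ that come from the same starting region are disjoint. The pattern $J$ of $G(x)$ contains the starting pattern, and $J$ contains only $\prod_z(2^{|J_z|}-1)\le3^d$ patterns. So no point lies in more than $3^d$ of the sets $U(x)$. If $\dim G(x)=k$, then $T_{G(x)}(U(x))$ has volume $\Omega_d(M^{-k})$. By \eqref{eq:vol}, this happens for $O_d(M^d)$ points $x\in E'$. Summing over $k$ completes the proof.
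\end{proof}

Taking $D=0$ and one point in each region, we see in particular that a simple layer with at most $M$ features has $O_d(M^d)$ regions of all dimensions together.

\section{Proofs related to the upper bound at fixed depth}\label{app:upper}

We rescale so that $\cgrad=\cbias=1$. After cutting $C$ into a number of cubes that depends only on $d$ and $\lambda$, we may assume that $C$ lies in the open ball $B$ of radius $\frac18$ around its center.

\subsection{Few features are nearly maximal}

Call feature $k$ of unit $z$ \emph{$\varepsilon$-close} at $x$ if $\zeta_{z,k}(x)\ge f_z(x)-\varepsilon$. Put $q=1+\lceil(N+2d+1)\log_2K\rceil$.

\begin{lemma}[Exceptional features]\label{lem:close}
Fix a unit $z$ and $\varepsilon\ge1/K$. With probability at least $1-K^{-N-d}$ there is a set $X_z\subset[K]$ with $|X_z|\le24K\varepsilon$ such that, at each $x\in C$, fewer than $q$ features outside $X_z$ are $\varepsilon$-close.
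\end{lemma}

\begin{proof}
We omit the index $z$. Divide $C$ into $K^d$ equal cubes and let $Y$ be the set of their centers. By the Lipschitz property, a feature that is $\varepsilon$-close at $x$ is $2\varepsilon$-close at the nearest center. Start with $X=\emptyset$. As long as some point of $Y$ has $q$ features outside $X$ that are $2\varepsilon$-close, add $q$ such features to $X$. Let $p=\lceil12K\varepsilon/(q-1)\rceil$. If this stops after fewer than $p$ steps, then $|X|\le(p-1)q\le24K\varepsilon$, as required.

Otherwise, let $y_1,\dots,y_p$ be the first $p$ points used, and let $k_i$ be a maximal feature at $y_i$. Among the features added in these steps there is a set $S$ of size $s=p(q-1)$ that contains no $k_i$. Each $k\in S$ satisfies $\zeta_k(y_i)\le\zeta_{k_i}(y_i)$ for all $i$, and is within $2\varepsilon$ of equality for some $i$. Hence
\[
b_k\in[t_k-2\varepsilon,t_k],\qquad t_k=\min_i\big(\zeta_{k_i}(y_i)-(\zeta_k(y_i)-b_k)\big).
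\]
For fixed $(y_i,k_i)_{i\le p}$ and $S$, the numbers $t_k$ do not depend on the biases in $S$. By condition~4, the displayed event holds for all $k\in S$ with probability at most $(2\varepsilon)^s$. Since $s\ge12K\varepsilon$, a union bound gives a total probability of at most
\[
K^{(d+1)p}\binom Ks(2\varepsilon)^s\le K^{(d+1)p}\Big(\frac{2eK\varepsilon}s\Big)^s\le\big(K^{d+1}2^{-(q-1)}\big)^p\le K^{-N-d}.\qedhere
\]
\end{proof}

\subsection{The next layer cannot amplify a unit}

For any unit $z$ define
\[
D_z(x,x')=\avg_{k\in J_z(x')}\big(f_z(x)-\zeta_{z,k}(x)\big),
\]
where $\avg$ is the arithmetic mean. The Lipschitz property gives $0\le D_z(x,x')\le2\|x-x'\|$. Let $\alpha_z$ be the largest absolute value of a weight that a feature of the next layer puts on $z$. Large weights might seem possible, since their effects could cancel. The next lemma shows that the randomness of the biases prevents this.

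\begin{lemma}[No amplification]\label{lem:rigid}
Let $z$ be a unit in layer $l<L$. Almost surely, $\alpha_zD_z(x,x')\le4\|x-x'\|$ for all $x,x'\in C$ that have the same pattern in the layers before $l$.
\end{lemma}

\begin{proof}
Condition on all parameters except the biases of $z$. Almost surely, this conditional law makes all features $1$-Lipschitz with probability one. Draw a second set of biases for $z$ from it, one at a time. Each has density at most $1$ given the earlier ones. So with probability at least $2^{-K}$, each new feature differs by more than $\frac14$ at the center of $B$ from the maximum of the earlier ones. In that event one feature exceeds all others by more than $\frac14$ at the center, and it is maximal throughout $B$.

Thus there is a network with $1$-Lipschitz features that differs from ours only in the biases of $z$, and in which the output $\tilde f_z$ is a single feature on $B$. A feature of layer $l+1$ with weight $\pm\alpha_z$ on $z$ differs between the two networks by $\pm\alpha_z(f_z-\tilde f_z)$. This function is therefore $2$-Lipschitz.

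The region of the earlier layers that contains $x$ and $x'$ is convex and relatively open. Extend the segment $[x,x']$ slightly beyond $x'$, staying in this region and in $B$. On the extended segment the features of $z$ and the function $\tilde f_z$ are affine, and $f_z$ is convex. Hence all slopes of $\alpha_zf_z$ lie in an interval of length $4$. For $k\in J_z(x')$, the function $\alpha_z\zeta_{z,k}$ supports $\alpha_zf_z$ at the interior point $x'$, so its slope lies in the same interval. Integrating from $x'$ to $x$ gives the claim.
\end{proof}

\subsection{Proof of the first part of Theorem~\ref{th:main}}

Implied constants depend on $d$ and $N$. Put
\[
P_l=K^{\rho_l},\qquad m_l=K^{\rho_l-\rho_{l-1}}\ge1,\qquad\varepsilon_l=m_l/K .
\]
Then $P_l=m_lP_{l-1}$, and the recursion for $\rho_l$ gives $\varepsilon_l=1/(m_l^2m_{l-1}P_{l-1})$ for $l\ge1$. Apply Lemma~\ref{lem:close} to each unit, with $\varepsilon=\varepsilon_l$ in layer $l$. There are at most $K^N(NK)^d$ patterns that are $r$-partial. So the event that the lemma fails for some unit contributes $O(1)$ to the expectation. We fix generic parameters, with $1$-Lipschitz features, for which the conclusions of Lemmas~\ref{lem:close} and~\ref{lem:rigid} hold.

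Call a finite set $E\subset C$ an \emph{$l$-cluster} if for all $x,x'\in E$:
\begin{itemize}
\item[(a)] $x$ and $x'$ have the same pattern in layers $1,\dots,l$;
\item[(b)] $\|x-x'\|\le1/P_l$;
\item[(c)] $D_z(x,x')\le1/(m_lP_l)$ for all units $z$ in layer $l+1$, if $l<L$.
\end{itemize}
We will show that every $(l-1)$-cluster can be partitioned into $O((m_l\log K)^d)$ sets that are $l$-clusters. This proves the bound. Indeed, choose one point of $C$ in each $r$-partial region that meets $C$. These points form a $0$-cluster, and an $L$-cluster contains at most one of them. Hence $R_r(C)=O(P_L^d(\log K)^{dL})$.

Let $E$ be an $(l-1)$-cluster, and let $\kk$ be a selection that is contained in its pattern in the layers before $l$. On $E$, the features of layer $l$ agree with the affine functions $\zeta^\kk_{z,j}$. By Lemma~\ref{lem:generic}, every subset of these functions forms a simple layer.

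\emph{A combined divergence.} For $z$ in layer $l$, the function $D_z$ is a divergence on $E$, with $\ell^z_x=\avg_{j\in J_z(x)}\zeta^\kk_{z,j}$. Now let $z'$ be a unit in layer $l+1$, and let $w_{z',k,z}$ be the weight of its $k$-th feature on $z$. Put
\[
c_z(x)=\alpha_z+\avg_{k\in J_{z'}(x)}w_{z',k,z}\in[0,2\alpha_z],\qquad
\ell_x=\sum_zc_z(x)\,\ell^z_x+\avg_{k\in J_{z'}(x)}b_{z',k},
\]
where $z$ runs over layer $l$. Substituting $\ell^z_{x'}(x)=f_z(x)-D_z(x,x')$ gives
\[
\tilde D_{z'}(x,x'):=\ell_x(x)-\ell_{x'}(x)=D_{z'}(x,x')+\sum_zc_z(x')D_z(x,x').
\]
So $\tilde D_{z'}$ is a divergence on $E$, and Lemma~\ref{lem:rigid} shows that $D_{z'}\le\tilde D_{z'}\le(2+8N)\|x-x'\|$. Consider the divergence
\[
D=P_{l-1}^2\|x-x'\|^2+m_{l-1}P_{l-1}\sum_zD_z+P_{l-1}\sum_{z'}\tilde D_{z'},
\]
where the last sum is empty if $l=L$. By (b) and (c), $D\le12N^2$ on $E$.

\emph{First partition.} The exceptional features of layer $l$ form a simple layer with at most $24Nm_l$ features. Apply Lemma~\ref{lem:cover} to this layer and to $D$, with $M=24(d+1)Nm_l$. We get $O(m_l^d)$ classes, and on each of them $D\le1/((d+1)m_l^2)$. Reading off the three terms of $D$,
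\[
\|x-x'\|\le\frac1{P_l},\qquad D_z\le\frac{\varepsilon_l}{d+1},\qquad D_{z'}\le\frac1{m_lP_l}.
\]
Thus each class satisfies (b) and (c) at level $l$.

\emph{Second partition.} Fix a class, a point $x$ in it, and a unit $z$ in layer $l$. Suppose feature $k$ of $z$ is maximal at some point $x'$ of the class. Since $|J_z(x')|\le d+1$, the bound on $D_z$ shows that $k$ is $\varepsilon_l$-close at $x$. There are fewer than $q$ such features outside $X_z$. If $k\in X_z$, then $k$ belongs to the pattern of the exceptional layer at $x'$. That pattern is constant on the class and contains at most $d+1$ features of $z$.

On the class, the pattern of layer $l$ therefore agrees with that of a simple layer with at most $N(q+d+1)$ features. So it takes $O((\log K)^d)$ values. Splitting the class according to these values gives (a) and completes the proof. \qed

\section{Proofs related to the upper bound at arbitrary depth}\label{app:uniform}

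We charge regions to points on the faces of the cube, following \citet{hrb} and \citet{tm21}. The saving has two sources. A point is charged by a number of regions that is independent of $K$, and we do not sum over the feature with which a given feature is tied.

\begin{proof}[Proof of Theorem~\ref{th:uniform}]
For a $t$-dimensional face $F$ of $C$, let $V_F$ be the number of points of $F$ with a $t$-partial pattern.

Take an $r$-partial region that meets $C$, and a vertex $v$ of the intersection of its closure with $C$. Let $F$ be the smallest face of $C$ containing $v$, and let $t=\dim F$. The constraints in \eqref{eq:region} that vanish at $v$ determine $v$ within $\aff F$. They are independent there by Lemma~\ref{lem:generic}, so $J(v)$ is $t$-partial. The number of $r$-partial patterns contained in $J(v)$ is the coefficient of $u^r$ in $\prod_z((1+u)^{|J_z(v)|}-1)/u$. Since $\binom{a+1}{i+1}\le\binom ai2^{a-i}$, this polynomial is bounded coefficientwise by $(2+u)^t$. Hence
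\begin{equation}\label{eq:charge}
R_r(C)\le\sum_{t=r}^d\binom tr2^{t-r}\sum_{\dim F=t}V_F .
\end{equation}

We claim that $\E V_F\le\binom{N(K-1)}t(2\lambda)^t$. This is clear for $t=0$. For $t\ge1$, associate to each point $v$ counted by $V_F$ the selection $k_z=\min J_z(v)$ and the set $S$ of the $t$ other features in $J(v)$. No feature in $S$ has index $1$, so there are at most $\binom{N(K-1)}t$ possible sets $S$.

Fix $S$, and let $\varphi_S$ be the density of its biases $b_S$ given all other parameters. For a selection $\kk$ that avoids $S$, let
\[
U_\kk=\{x\in F: g^\kk_{z,j}(x)>0\text{ for all }(z,j)\notin S,\ j\ne k_z\}.
\]
These sets are the intersections of $F$ with the open regions of the network from which $S$ is left out. They are therefore disjoint and do not depend on $b_S$. On $\aff F$ we have $(g^\kk_{z,j})_{(z,j)\in S}=a^\kk-b_S$, where the affine map $a^\kk\colon\aff F\to\R^t$ does not depend on $b_S$ either.

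A point $v$ associated with $(S,\kk)$ lies in $U_\kk$ and solves $a^\kk(v)=b_S$. By Lemma~\ref{lem:generic} it is the only solution. A change of variables in the probability that $b_S\in a^\kk(U_\kk)$ gives
\begin{equation}\label{eq:rice}
\E V_F\le\sum_S\E\sum_\kk\int_{U_\kk}\varphi_S(a^\kk(x))\,|\det\nabla a^\kk|\,dx .
\end{equation}
By (G2), we need only include those $\kk$ for which all $\|\nabla\zeta^\kk_{z,j}\|\le\cgrad$, a condition on the weights alone. For these, Hadamard's inequality gives $|\det\nabla a^\kk|\le(2\cgrad)^t$. Since $\varphi_S\le\cbias^t$ and $\sum_\kk\vol_t(U_\kk)\le\delta^t$, the claim follows.

The cube has $\binom dt2^{d-t}$ faces of dimension $t$, and $\binom dt\binom tr=\binom dr\binom{d-r}{t-r}$. So \eqref{eq:charge} yields the first bound. For \eqref{eq:new}, put $Z=2\lambda N(K-1)\ge d$ and use $\binom{N(K-1)}t(2\lambda)^t\le Z^t/t!\le Z^d/d!$.
\end{proof}

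\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
For the first item we change the selection associated with $v$. Layer by layer, let $k_z$ minimize $\|\nabla\zeta^\kk_{z,j}\|$ over $j\in J_z(v)$. There are now at most $\binom{NK}t$ sets $S$. In \eqref{eq:rice} we need only those $\kk$ with $\|\nabla\zeta^\kk_{z,k_z}\|\le\|\nabla\zeta^\kk_{z,j}\|$ for all $(z,j)\in S$. For these and for $x\in U_\kk$,
\[
|\det\nabla a^\kk|\le\prod_{(z,j)\in S}2\|\nabla\zeta^{-S}_{z,j}(x)\| .
\]
By H\"older's inequality, the right side has expectation at most $(2\cgrad)^t$. The rest of the proof is unchanged.

For the second item, let $G=\max_{\kk,z,j}\|\nabla\zeta^\kk_{z,j}\|$, and let $H$ be the maximum of $|b|/\mathrm{Var}(b)$ over all biases. A maximum of $O(K)$ standard Gaussians in absolute value has $t$-th moment $O((\log K)^{t/2})$. Hence $\E G^t=O(1)$ and $\E H^t=O((\log K)^t)$. The density of a centered Gaussian $b$ at $a$ equals $\E[b\,\mathbf 1\{b>a\}]/\mathrm{Var}(b)$. Inserting this into \eqref{eq:rice} gives
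\[
\E V_F\le\int_F\E\big[(2GH)^t\,Y(x)\big]\,dx .
\]
Here $Y(x)$ counts the sets $S$ of size $t$ for which, at $x$ and in the network without $S$, each omitted feature exceeds all remaining features of its unit. The numbers of omitted features in the units determine such an $S$, layer by layer. So $Y(x)\le N^t$. As $G$ and $H$ are independent, \eqref{eq:charge} gives the result.
\end{proof}

\section{Proofs related to the lower bounds}\label{app:lower}

Both constructions are random versions of the folding maps of \citet{montufar14} and \citet{telgarsky}. We take $C=[-\delta/2,\delta/2]^d$.

We will use the following observation. Suppose a network with generic biases splits into $d$ subnetworks, the $i$-th of which depends only on $x_i$ and has a tie at $X_i$ points of $(-\delta/2,\delta/2)$. By Lemma~\ref{lem:generic}, each of these points carries exactly one tie. Taking products of points and intervals, we find at least $\binom dr\prod_iX_i$ regions that are $r$-partial and meet the interior of $C$. If the weights are now perturbed by $O(\sigma)$, then (G3) and Fatou's lemma give
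\begin{equation}\label{eq:fatou}
\liminf_{\sigma\to0}\E R_r(C)\ge\binom dr\,\E\prod_iX_i .
\end{equation}

\subsection{Proof of the second part of Theorem~\ref{th:main}}

We rescale so that $\cgrad=\cbias=2$, and take $K$ large. With high probability, every layer of our network folds its input accurately. The difficulty is that the gradient bound must hold with probability one. We arrange that an inaccurate layer always has a very large output, and that this output suppresses the signal in the next layer.

\paragraph{Scales}
Let $A_1=\min\{\delta/2,1\}$ and $\kappa=A_1K/(2\cdot8^{L+1}N\log K)$. Put $m_0=1$ and, for $1\le l\le L$,
\[
m_l=\lfloor\kappa^{\rho_l-\rho_{l-1}}\rfloor,\quad a_l=\frac{m_{l-1}}4,\quad\eta_l=\frac{A_l}{4m_l^2},\quad A_{l+1}=2a_l\eta_l,\quad\nu_l=\Big\lfloor\frac K{8Nm_l}\Big\rfloor .
\]
Then $2\le m_l\le K^{1/3}$ and $A_l=8^{1-l}A_1/(m_{l-1}\cdot m_1\cdots m_{l-1})\le1$. As in \eqref{eq:rec}, $m_l^3m_{l-1}(m_1\cdots m_{l-1})\le\kappa$. Consequently,
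\begin{equation}\label{eq:eta}
\eta_l\nu_l\ge\frac{\eta_lK}{16Nm_l}\ge\frac{A_1K}{8^{l+1}N\kappa}\ge2\log K .
\end{equation}
We will choose a small $\sigma>0$, and after it large numbers $B_l\ge1$.

\paragraph{Groups of offsets}
In layer $l$, call a number \emph{low} if it lies in $[-1-\eta_l,-\eta_l)$, \emph{accurate} if it lies in $[-\eta_l,0]$, and \emph{high} if it lies in $[B_l,B_l+1]$. A \emph{group} is a random vector in $\R^{\nu_l}$ whose density is proportional to
\[
\begin{cases}
2^h&\text{if $h\ge1$ entries are accurate and the others are low,}\\
1&\text{if one entry is high and the others are low,}\\
0&\text{otherwise.}
\end{cases}
\]
Every axis-parallel line through a point where this function is positive contains a unit interval on which the function is at least half of its maximum on the line. So each entry has conditional density at most $2$.

A group \emph{fails} if it has a high entry. By \eqref{eq:eta}, this has probability
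\[
\frac{\nu_l}{(1+2\eta_l)^{\nu_l}-1+\nu_l}\le\nu_le^{-\eta_l\nu_l}\le\frac{\nu_l}{K^2}.
\]
A layer fails if one of its groups does. The probability that some layer fails will thus be at most $N/K\le\frac12$.

\paragraph{The network}
Each unit gets a channel $i\in[d]$ and a parity. In every layer, units $2i-1$ and $2i$ get channel $i$ and opposite parities, and any other units are assigned arbitrarily. Let $y^l$ be the output of layer $l$, with $y^0=x$. Define the signals
\[
u^0_i=x_i,\qquad u^l_i=a_l\,(y^l_{2i-1}-y^l_{2i}).
\]
Consider a unit in layer $l$ and channel $i$. Abbreviate $y=y^{l-1}$, $u=u_i^{l-1}$, $A=A_l$, $m=m_l$ and $\eta=\eta_l$. Its features have the form
\[
su+s(1-s)\big(A+\sigma\langle e,y\rangle\big)+\sigma\langle e,y\rangle+\langle\omega,y\rangle+\xi .
\]
Here $s\in[0,1]$ is the \emph{slope}, $e$ is one of the $2n_{l-1}$ signed coordinate vectors, $\omega$ is uniform on the $\ell_1$-ball of radius $\sigma/K^2$, and $\xi$ is the \emph{offset}. There are two kinds of features.
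\begin{itemize}
\item \emph{Coarse features.} For each $e$ and each $s=j/m$, where $0\le j\le m$ has the parity of the unit, there are $\nu_l$ features whose offsets form a group. This uses at most $K/2$ features.
\item \emph{Fine features.} Let $M=\lceil K^{2/3}\rceil$. The remaining features have offsets uniform on $[-2,-1]$ and slopes in $\{0,\frac1M,\dots,1\}$. Every pair $(s,e)$ occurs at least once.
\end{itemize}
All groups, fine offsets and vectors $\omega$ are independent. Conditions 1, 2 and 4 of Definition~\ref{def:adm} then hold. We turn to condition~3.

\paragraph{The selected slopes}
Fix any $x\in\R^d$ at which there is no tie. Let $v=\sigma\|y\|_\infty$ and
\[
\psi(s)=su+s(1-s)(A+v)+v=\mathrm{const}-(A+v)(s-s_0)^2,\qquad s_0=\frac12+\frac u{2(A+v)} .
\]
A feature has value at most $\psi(s)+\xi+v/K^2$. For the best choice of $e$, its value is at least $\psi(s)+\xi-v/K^2$. Compare the maximal feature, with data $(s,\xi)$, to a feature with data $(s',\xi')$ and the best $e$. This gives $(s-s_0)^2\le(s'-s_0)^2+(\xi-\xi')/(A+v)+2/K^2$. Let $s^*$ be the point of $[0,1]$ nearest to $s_0$. Since $|t-s_0|=|t-s^*|+|s^*-s_0|$ for $t\in[0,1]$, we get
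\begin{equation}\label{eq:slope}
|s-s^*|\le|s'-s^*|+\sqrt{\frac{(\xi-\xi')_+}{A+v}+\frac2{K^2}} .
\end{equation}
The number $s^*$ is the same for units $2i-1$ and $2i$. Let $\Delta_l\le1$ be the largest difference between their selected slopes, over all $i$. We claim that:
\begin{itemize}
\item[(i)] if layer $l$ does not fail, then $\Delta_l\le4/m_l$;
\item[(ii)] if layer $l-1$ fails, then $\Delta_l\le4/(m_{l-1}m_l)$.
\end{itemize}
For (i), use \eqref{eq:slope} with a coarse feature such that $|s'-s^*|\le1/m$ and $\xi'$ is accurate. Then $\xi-\xi'\le\eta=A/(4m^2)$, so $|s-s^*|\le2/m$.

For (ii), suppose first that $v\ge K^2(B_l+3)$. Using the nearest fine slope in \eqref{eq:slope} gives $|s-s^*|\le1/(2M)+\sqrt3/K\le1/M$. Hence $\Delta_l\le2/M\le4/(m_{l-1}m_l)$.

It remains to choose the $B_l$ so that a failure in the preceding layer forces this lower bound on $v$. A fine feature with $s=0$ shows that every unit has output at least $v/2-2$. A unit in layer $l$ with a high offset also has output at least $B_l-|u|-2v\ge B_l-(K/\sigma+2)v$. The larger of these two bounds tends to infinity with $B_l$, uniformly in $v\ge0$. We can therefore set $B_L=1$ and choose $B_{L-1},\dots,B_1$ in turn so that (ii) holds at every input.

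\paragraph{The gradients}
The weights are bounded independently of the $B_l$. So a feature in layer $l$ and channel $i$ has gradient $s\nabla u_i^{l-1}+O(\sigma)$, with an implied constant that depends only on $K$ and the architecture. It follows that
\[
\|\nabla u^l_i\|\le\gamma_l+O(\sigma),\qquad\gamma_0=1,\quad\gamma_l=a_l\Delta_l\gamma_{l-1}.
\]
We show by induction that $\gamma_l\le1$ always, and that $\gamma_l\le4/m_l$ if layer $l$ does not fail. We regard layer $0$ as not failing. If layer $l-1$ does not fail, then $\gamma_l\le\Delta_l$, and we use (i). If it fails, then (ii) gives $\gamma_l\le1/m_l$. So for small $\sigma$, all features have gradients of norm at most $2$ on all of $\R^d$. The distribution is admissible.

\paragraph{The number of regions}
Condition on the event that no layer fails. The law of the biases then has a density and does not depend on $\sigma$ or the $B_l$. By \eqref{eq:fatou}, it suffices to count ties in the network with $\sigma=0$, whose channels are decoupled.

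Fix a layer, a channel and $j\in\{0,\dots,m-1\}$. Consider the values $u\in(-A,A)$ for which $s_0=(j+t)/m$ with $t\in[\frac18,\frac78]$. In each of the two units $2i-1$ and $2i$, one of the slopes $j/m$ and $(j+1)/m$ is coarse. Its value of $\psi$ exceeds that of every other coarse slope of the unit by at least $A/(2m^2)=2\eta$. The largest offset in each group lies in $[-\eta,0]$, so this slope beats the other coarse slopes. It also beats the fine features, because $A/m^2+\eta<1$.

The two units therefore select the slopes $j/m$ and $(j+1)/m$. The difference of their outputs is $\pm4\eta(1-2t)$ plus a constant in $[-\eta,\eta]$. So on this interval of values of $u$, the signal $u^l_i$ takes every value in $[-2a_l\eta,2a_l\eta]=[-A_{l+1},A_{l+1}]$.

By composition, every sequence $(j_1,\dots,j_L)$ is realized by some $x_i\in(-A_1,A_1)$, and different sequences give different patterns. Thus $X_i\ge m_1\cdots m_L-1$. For small $\sigma$ we obtain
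\[
\E R_r(C)\ge\tfrac14\,(m_1\cdots m_L-1)^d=\Omega\big((K/\log K)^{d\rho_L}\big).
\]
This completes the proof of Theorem~\ref{th:main}. \qed

\subsection{Proof of Theorem~\ref{th:uniformlower}}

Rescale so that $\cgrad=2$, $\cbias=1$ and $\delta=\lambda/2$. Let $h=\lfloor\log_2(\lambda K/60)\rfloor$, and put
\[
\eta_l=\frac{3(h-l+3)}K,\qquad A_h=\frac3K,\qquad A_{l-1}=2A_l+\eta_l\qquad(1\le l\le h).
\]
Since $\sum_{i\ge0}2^{-i}(i+3)=8$, we have $A_0\le15\cdot2^h/K\le\delta/2$.

Each input coordinate passes through a chain of $h$ units. The remaining $N-dh$ units form layer $h+1$. They are distributed evenly over the coordinates, and each reads the end of the corresponding chain. Every coordinate receives at least $N/d-h-1\ge N/(2d)$ of them.

A unit with input $u$ has $\lfloor K/2\rfloor$ features $u+\xi$, and its other features are $-u+\xi$. All offsets $\xi$ are independent and uniform on $[-1,0]$. In layer $l\le h$ we also subtract $A_l$ from every feature. Let $\xi_+$ and $\xi_-$ be the largest offsets of the two signs. Each of them is at most $-\eta$ with probability at most $e^{-\eta K/3}$.

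Since $2\sum_{i\ge3}e^{-i}<\frac12$, with probability at least $\frac12$ all units of a given chain satisfy $\xi_\pm>-\eta_l$. In that event the $l$-th unit has output at most $-A_l$ at $u=0$, and at least $A_l$ at $u=\pm A_{l-1}$. So every value in $(-A_h,A_h)$ has at least $2^h$ preimages in $(-A_0,A_0)$ under the chain.

A unit of the last layer has a tie at $u=(\xi_--\xi_+)/2$. This value lies in $(-A_h,A_h)$ with probability at least $1-2e^{-2}>\frac12$, and different units almost surely give different values. Hence
\[
\E X_i\ge\frac14\cdot2^h\cdot\frac N{2d}\ge\frac{\lambda KN}{960\,d},
\]
and the $X_i$ are independent.

Finally, add independent noise, uniform on $[-\sigma,\sigma]$, to all weights. The gradients then have norm at most $(1+N\sigma)^{h+1}$. So the distribution is admissible for small $\sigma$, and \eqref{eq:fatou} gives the result. \qed

\end{document}
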